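\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm,algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{asmp}{Assumption}[section]
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\EB}{\mathbb E}
\newcommand{\PB}{\mathbb P}
\newcommand{\RB}{\mathbb R}
\newcommand{\bP}{\bm P}
\newcommand{\eps}{\varepsilon}
\newcommand{\rd}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\HM}{\mathcal H}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Gg}{\Gamma_{\mathrm{gum}}}
\newcommand{\Gu}{\Gamma_{\mathrm{unb}}}
\newcommand{\Gl}{\Gamma_{\mathrm{loss}}}

\title{Exact Limits of Watermark Detection Under Random Edits\\ for Low-Temperature Language Models with Diffuse Logit Gaps}
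\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Watermarks for large language models are hard to detect when generation is nearly deterministic and the output has been edited. Li, Ruan, Wang, Long and Su showed that, if all next-token distributions are equally close to degenerate, their truncated goodness-of-fit test (Tr-GoF) reaches the detection boundary of the Gumbel-max pivots while the usual sum-based rules do not. They asked for the information-theoretic limit. We determine how far detection can be improved when the determinism comes from a vanishing temperature. We keep their model of random edits, fix the vocabulary, and assume that the gap between the two largest logits has a positive density at zero and that three-way ties are negligible. The pivots then have a universal limit experiment, even for autoregressive models. A parameter-free sum of Gumbel scores is asymptotically most powerful among permutation-invariant tests of the pivots, whereas Tr-GoF has Pitman efficiency zero. For i.i.d.\ logits with balanced pairwise tie rates, we then find the exact limiting power over all detectors and all unbiased watermarks that do not see future logits. It is given by a semidefinite program, and an explicit watermark attains it. With its best detector, Gumbel-max is exactly optimal for exchangeable logits. In general it needs at most twice the optimal text length, and the factor two is sharp.
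\end{abstract}

\section{Introduction}

A watermark lets a verifier who holds a secret key recognize text produced by a large language model (LLM) \cite{aaronson,kirchenbauer}. An unbiased watermark leaves the law of the text unchanged, so its signal has to be carried by the randomness of next-token prediction (NTP). Two common practices weaken that signal. Providers lower the sampling temperature, and users edit the output.

Li et al.\ \cite{robust} studied both effects for the Gumbel-max watermark. In their model, a fraction $\eps_n\asymp n^{-p}$ of the $n$ tokens keep the watermark, and every NTP distribution has largest probability $1-\Delta_n$ with $\Delta_n\asymp n^{-q}$. For tests based on pivotal statistics, the detection boundary is $q+2p=1$. Their Tr-GoF test attains it, and the usual sum-based rules stop at $q+p=1/2$. They use temperature as the experimental counterpart of $\Delta_n$, and they leave open what is possible without the reduction to pivots.

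Lowering the temperature, however, need not make all NTP distributions equally degenerate. Suppose the temperature is $\tau$ and the two largest logits differ by $d$. The runner-up is then $e^{-d/\tau}$ times as likely as the leader. If $d$ varies along the text and has density $\kappa>0$ at zero, a fraction of order $\tau$ of the positions remain close to coin flips, and these positions carry almost all the entropy. Among them $d/\tau$ is spread uniformly, whatever the model. The model therefore affects the size of the signal in the pivots but not its shape. This lets us compute the limits of detection exactly, first for the pivots and then over all watermarks.

\subsection{Our Contributions}

We use the edit model of \cite{robust}, a fixed vocabulary, and a temperature $\tau=\tau_n\to0$. Logit gaps have density $\kappa$ at zero and three-way ties are negligible (Assumption~\ref{asmp:gap}). The difficulty of detection is governed by
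\begin{equation}\label{eq:theta}
\theta_n=\frac{\pi}{\sqrt6}\,\kappa\sqrt n\,\eps_n\tau_n .
\end{equation}
Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$. In this overview, $\theta_n\to\theta\in(0,\infty)$.

\paragraph{A universal limit with an optimal sum-based rule.}
To first order, the average density of the pivots departs from uniformity in the direction of the Gumbel score $-\log(-\log y)$. At level $\alpha$, the sum of these scores has limiting power $\Phi(\theta-z_\alpha)$, and no permutation-invariant test of the pivots has more (Theorems~\ref{thm:limit} and~\ref{thm:sum}). The LLM may be autoregressive, and no mixing condition is needed. For i.i.d.\ logits, the same rule also attains a fraction $1-o(1)$ of the best Type II error exponent for pivots as $\tau\to0$ (Theorem~\ref{thm:rate}).

\paragraph{Tr-GoF can be improved by an unbounded factor.}
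In the same limit, the power of Tr-GoF tends to its level for every finite $\theta$. Aaronson's sum-based rule, in contrast, has efficiency about $96\%$ (Theorem~\ref{thm:existing}). The ranking that \cite{robust} proves for equally degenerate NTP distributions is thus reversed when the gaps are diffuse.

\paragraph{The information-theoretic limit.}
Our main lower bound concerns i.i.d.\ logits with balanced pairwise tie rates (Assumption~\ref{asmp:iid}). The designer and the verifier may both know the law of the logits, and the verifier may use the whole text and key. Over all unbiased watermarks that do not see future logits, the best limiting power is exactly
\[
\Phi\big(\theta\sqrt{\Gu}-z_\alpha\big),
\]
where $\Gu$ is the value of a semidefinite program on the graph of near ties (Theorem~\ref{thm:info}). We construct an exactly unbiased watermark that attains it. The Gumbel-max watermark with its best detector is optimal when the logits are exchangeable. In general it loses at most a factor two in text length, which is sharp (Corollary~\ref{cor:two}). We also find the limit for biased watermarks that choose nearly maximal logits and lose no more log-likelihood than ordinary sampling. For them, an eigenvalue replaces the semidefinite program.

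\subsection{Related Work}

The pivotal framework is due to Li et al.\ \cite{framework}. Tr-GoF \cite{robust} builds on higher criticism \cite{donoho} and $\phi$-divergence tests \cite{jager}. Blanchet et al.\ \cite{blanchet} extend its boundary to growing vocabularies. Bhattacharyya and Bonnerjee \cite{textgrain} show that a sum test attains the smaller boundary of the textGrain watermark with a fixed number of columns. These boundaries concern NTP distributions whose distances from degeneracy all have the same order. Ma \cite{ma} averages likelihood ratios over chosen priors on NTP distributions, whereas in our limit the model itself supplies the averaging measure. Chai and Wang \cite{chai} compare pivots with the full data for estimating the watermarked proportion.

The closest result to our lower bound is Lattimore's \cite{lattimore}. For unedited text with i.i.d.\ NTP distributions and exchangeable labels, he shows that Gumbel-max with a truncated power-law score is nearly optimal among sequential unbiased watermarks, with a logarithmic gap between the bounds. His theorem is not restricted to low temperature. Within our regime we obtain the exact power, allow edits and keys with memory, and drop exchangeability. Other work optimizes watermarks under different criteria, including worst cases over classes of distributions \cite{huang,tsur}.

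Several ingredients come from earlier work. The Gumbel score and its relation to entropy appear in Fu et al.\ \cite{fu}, so our contribution is its optimality. The conditional law of the pivot is from \cite{fernandez}. The reduction to two-level systems with a flat density of gaps is the classical explanation of the linear specific heat of glasses \cite{anderson}. Second moments of permutation mixtures are studied through permanents in \cite{han}. The weakness of tail-driven tests against contiguous alternatives is known from \cite{lockhart}. Our watermark combines Gaussian projections of a semidefinite solution \cite{goemans} with the representation of the logistic law as a normal scale mixture \cite{andrews,stefanski}. Placing interchangeable tokens on opposite sides of a green list was proposed in \cite{watme}.

\subsection{Organization of the Paper}

Section~\ref{sec:pre} recalls the Gumbel-max watermark and its detectors. Section~\ref{sec:method} formulates the problem and describes our methods. Section~\ref{sec:theory} states the results, and Section~\ref{sec:discuss} discusses their scope. All proofs are in the appendix.

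\section{Preliminaries}\label{sec:pre}

\paragraph{Logits and temperature.}
The vocabulary is $\{1,\dots,V\}$, with $V\ge2$ fixed. At temperature $\tau$, a logit vector $\ell\in\RB^V$ gives the NTP distribution $\bP$ with $P_a\propto e^{\ell_a/\tau}$. We rank tokens by their logits, breaking ties by index, and write $P_{(1)}\ge P_{(2)}\ge\cdots$ for the ordered probabilities. Put $\Delta(\bP)=1-P_{(1)}$ and $\Ent(\bP)=\sum_aP_a\log(1/P_a)$. Let $d$ and $d'$ be the distances from the largest logit to the second and third largest. If $V=2$, set $d'=\infty$ and $P_{(3)}=0$. Let $E_{ab}$ be the set of logit vectors in which $a$ ranks first and $b$ second.

\paragraph{The Gumbel-max watermark.}
The key at position $t$ consists of uniform variables $U_{t,1},\dots,U_{t,V}$. As in \cite{robust}, all of them are treated as independent. The variables $G_{t,a}=-\log(-\log U_{t,a})$ are standard Gumbel, with mean Euler's constant $\gamma$ and variance $\pi^2/6$. The decoder outputs $\arg\max_a(\ell_{t,a}+\tau G_{t,a})$, which has law $\bP_t$.

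The pivot of an observed token $w_t$ is $Y_t=U_{t,w_t}$. If the text is independent of the key, the pivots are i.i.d.\ uniform. If the decoder chose $w_t=a$, the pivot has conditional density $\beta y^{\beta-1}$ with $\beta=1/P_{t,a}$ \cite{fernandez}. Its density given only $\bP_t$ is therefore
\[
f_{\bP_t}(y)=\sum_a y^{1/P_{t,a}-1}.
\]

\paragraph{Detection rules.}
A test of the pivots is \emph{symmetric} if it is invariant under permutations of $Y_1,\dots,Y_n$. Sum-based rules, which reject for large $\sum_th(Y_t)$, are symmetric. Common scores are $h_{\rm ars}(y)=-\log(1-y)$ and $h_{\log}(y)=\log y$.

Tr-GoF is symmetric as well. Let $\mathrm p_{(1)}\le\dots\le\mathrm p_{(n)}$ be the ordered values of $1-Y_t$, and put $\mathrm p_{(n+1)}=1$. Given $s\in\RB$ and a truncation level $c_n^+$, the test rejects for large
\[
S_n^+(s)=\max_{t:\ \mathrm p_{(t+1)}\ge c_n^+}K_s^+\big(t/n,\mathrm p_{(t)}\big).
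\]
Here $K_s^+(u,v)$ is the $\phi_s$-divergence between $\mathrm{Ber}(u)$ and $\mathrm{Ber}(v)$ if $0<v<u<1$, and zero otherwise. We need only one property of it:
\begin{equation}\label{eq:K}
K_s^+(u,v)=(1+o(1))\frac{(u-v)_+^2}{2v(1-v)}
\end{equation}
as $u-v\to0$, uniformly for $v$ in compact subsets of $(0,1)$.

\section{Method}\label{sec:method}

\subsection{Problem Formulation}

The logit vector $\ell_t$ is a function of the earlier tokens $w_{1:t-1}$ and of a random element that we call the prompt. This includes i.i.d.\ logits as a special case. At position $t$, the watermark proposes a token $v_t$. An independent variable $B_t\sim\mathrm{Ber}(\eps)$ decides whether it survives. If $B_t=1$, then $w_t=v_t$. Otherwise $w_t$ is a fresh draw from $\bP_t$. This is the edit model of \cite[Assumption 4.1]{robust}, and we write $\PB_1$ for the resulting law. Under $\PB_0$, every token is a fresh draw from $\bP_t$. The parameters $\eps=\eps_n\in(0,1]$ and $\tau=\tau_n\to0$ depend on $n$, except in Section~\ref{sec:rate}.

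To compare Gumbel-max with other watermarks, we use three broad classes. The \emph{loss} of a proposal is $L_t=\max_a\ell_{t,a}-\ell_{t,v_t}$. It is the log-likelihood, under the untempered model, that the proposal gives up relative to the greedy token.

\begin{defn}[Classes of watermarks]\label{def:classes}
A watermark has a key $K$ and private randomness, which are independent of the prompt and of the editor's randomness and otherwise arbitrary. It is \emph{causal} if $v_t$ is a function of these, of $\ell_{1:t}$ and of $w_{1:t-1}$. For i.i.d.\ logits, a sequence of causal watermarks is called
\begin{enumerate}
\item[\rm(a)] \emph{unbiased} if, given $\ell_{1:n}$, the proposals are independent with laws $\bP_1,\dots,\bP_n$;
\item[\rm(b)] \emph{loss-matched} if, under $\PB_1$,
\[
\sum_{t=1}^nL_t\le(1+o_\PB(1))\,n\bar L
\qquad\text{and}\qquad
\sum_{t=1}^n\PB_1(L_t>\eta)=o(n\tau^2)\ \text{ for every }\eta>0,
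\]
where $\bar L$ is the expected loss of ordinary sampling at temperature $\tau$.
\end{enumerate}
\end{defn}

Class (a) contains every unbiased decoder with fresh keys in the sense of \cite{robust}. It also contains schemes that reuse one key across positions and are unbiased for the whole sequence. In the regime of Theorem~\ref{thm:info}, class (b) contains class (a).

\subsection{The Gumbel Sum}

Define
\begin{equation}\label{eq:sum}
g(y)=\frac{\sqrt6}{\pi}\big(-\log(-\log y)-\gamma\big),
\qquad
T_n=\frac1{\sqrt n}\sum_{t=1}^ng(Y_t).
\end{equation}
The score has mean zero and variance one under the null. The \emph{Gumbel sum} rejects when $T_n>z_\alpha$. It uses no information about the model, the temperature or the edits.

\subsection{Watermarks Adapted to Near Ties}\label{sec:design}

Suppose now that two summaries of the model are known. The first is the frequency $m_a$ with which $a$ is the greedy token. The second is the rate $c_{ab}=c_{ba}$ at which $a$ and $b$ nearly tie for first place, with $c_{aa}=0$. Both are defined in Assumption~\ref{asmp:iid}, where $\kappa=\sum_{a,b}c_{ab}$. Put
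\begin{align}
\Gg&=\frac1{\kappa^2}\sum_a\frac1{m_a}\Big[\Big(\sum_bc_{ab}\Big)^2+\sum_bc_{ab}^2\Big],\label{eq:Gg}\\
\Gu&=\frac2{\kappa^2}\max\Big\{\sum_a\frac1{m_a}\Big\|\sum_{b\ne a}c_{ab}u_{ab}\Big\|^2:\ u_{ab}=-u_{ba},\ \|u_{ab}\|=1\Big\},\label{eq:Gu}\\
\Gl&=\frac1\kappa\max_{x\in\RB^V\setminus\{0\}}\frac{\sum_{a<b}c_{ab}(x_a-x_b)^2}{\sum_am_ax_a^2}.\label{eq:Gl}
\end{align}
The vectors in \eqref{eq:Gu} range over any Euclidean space, and dimension $\binom V2$ suffices. The objective is linear in their Gram matrix, so this is a semidefinite program. By convexity, its value is unchanged if we allow $\|u_{ab}\|\le1$.

To choose between two tokens without bias, one can compare $d/\tau$ with a standard logistic threshold. Unbiasedness fixes the law of each threshold but leaves the dependence between different pairs free. We use the following fact \cite{andrews,stefanski}: there is a positive random variable $R$, namely twice a Kolmogorov variable, whose product with an independent standard normal variable is standard logistic. In particular, $\EB R^2=\pi^2/3$. It follows that logistic thresholds can have \emph{any} correlation matrix, including the optimizer of \eqref{eq:Gu}.

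\begin{algorithm}[t]
\caption{Semidefinite watermark (one position)}\label{alg:sdp}
\begin{algorithmic}[1]
\State \textbf{Input:} Logits $\ell$, temperature $\tau$, and optimal unit vectors $u_{ab}$ for \eqref{eq:Gu}.
\State From the key, obtain a fresh copy of $R$ and an independent standard Gaussian vector $N$.
\State Define the thresholds $Z_{ab}=R\langle u_{ab},N\rangle$.
\State Let $a$ and $b$ be the tokens ranked first and second, and let $d=\ell_a-\ell_b$.
\State With probability $1-P_a-P_b$, using private randomness, output a draw from $\bP$ conditioned to avoid $\{a,b\}$.
\State Otherwise output $b$ if $d<\tau Z_{ba}$, and $a$ if not.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:sdp} is exactly unbiased for every logit vector and every temperature, because $\PB(Z_{ba}>d/\tau)=P_b/(P_a+P_b)$. This remains true if $m$ and $c$ are misspecified.

Our biased construction is the \emph{spectral watermark}. Let $x$ attain \eqref{eq:Gl}, scaled so that $\sum_{a<b}c_{ab}(x_a-x_b)^2=\kappa\pi^2/6$. The key at each position is a fresh fair sign $\xi$, and the output is $\arg\max_a(\ell_a+\tau\xi x_a)$.

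Each of the three watermarks has an antisymmetric array of thresholds. For Gumbel-max it is $Z_{ab}=G_a-G_b$, and for the spectral watermark it is $Z_{ab}=\xi(x_a-x_b)$. In all three cases the verifier computes
\begin{equation}\label{eq:tie}
\sum_{t=1}^nh_{w_t}(Z_t),\qquad h_a(Z)=\frac1{m_a}\sum_{b\ne a}c_{ab}Z_{ab}.
\end{equation}
The \emph{tie test} rejects if this sum exceeds its $(1-\alpha)$-quantile, computed with the text held fixed and the key redrawn. Its Type I error is at most $\alpha$ for every $n$ and every text independent of the key.

\section{Theoretical Guarantees}\label{sec:theory}

We first say what it means for the gaps to be diffuse.

\begin{defn}[Tie rate]\label{def:rate}
A sequence of possibly random measures $\nu_n$ on $\RB^V$, each of mass at most one, has \emph{tie rate} $\kappa\ge0$ if
\begin{enumerate}
\item[\rm(a)] for every $x>0$, $\tau^{-1}\nu_n(d\le x\tau)\to\kappa x$ and $\tau^{-1}\nu_n(d'\le x\tau)\to0$ in probability;
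\item[\rm(b)] there is a constant $C$ such that $\EB\,\nu_n(d\le u)\le Cu$ for all $n$ and all $u\ge\tau$.
\end{enumerate}
\end{defn}

\begin{asmp}[Diffuse gaps]\label{asmp:gap}
The empirical distribution of $\ell_1,\dots,\ell_n$ along a text sampled at temperature $\tau_n$ has tie rate $\kappa>0$.
\end{asmp}

This assumption only counts near ties along the text. The logits may be deterministic functions of the prefix. For the results that compare watermarks, we need more structure.

\begin{asmp}[I.i.d.\ logits with balanced tie rates]\label{asmp:iid}
The logits are i.i.d.\ from a fixed law $\nu$, and $m_a:=\nu(a\text{ ranks first})>0$ for all $a$. As $u\downarrow0$,
\[
\nu(E_{ab}\cap\{d\le u\})=c_{ab}u+o(u)\quad(a\ne b),\qquad \nu(d'\le u)=o(u),
\]
where $c_{ab}=c_{ba}$ and $\kappa:=\sum_{a\ne b}c_{ab}>0$.
\end{asmp}

The balance condition $c_{ab}=c_{ba}$ says that the density does not jump when two tokens exchange ranks. Every nondegenerate Gaussian law satisfies Assumption~\ref{asmp:iid}. By Chebyshev's inequality, Assumption~\ref{asmp:iid} implies Assumption~\ref{asmp:gap} whenever $n\tau_n\to\infty$. Throughout, $\alpha\in(0,1)$ is fixed and $\theta_n$ is given by \eqref{eq:theta}.

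\subsection{Detectability}

Sections 4.1--4.3 concern the Gumbel-max watermark. Our first theorem shows that a symmetric test sees the model, the temperature and the edits only through $\theta_n$.

\begin{thm}[Universal limit experiment]\label{thm:limit}
Let Assumption~\ref{asmp:gap} hold.
\begin{enumerate}
\item[\rm(a)] In the norm of $L^2(0,1)$ and in probability,
\[
\frac1{n\tau}\sum_{t=1}^n\big(f_{\bP_t}(y)-1\big)\ \longrightarrow\ \kappa\big(-\log(-\log y)-\gamma\big).
\]
\item[\rm(b)] If $\theta_n\to\theta\in[0,\infty)$, then uniformly over symmetric tests $\psi:[0,1]^n\to[0,1]$,
\[
\EB_1\psi(Y_{1:n})=\EB_0\big[\psi(Y_{1:n})\,e^{\theta T_n-\theta^2/2}\big]+o(1).
\]
If the logits are i.i.d., this holds uniformly over all tests of the pivots.
\end{enumerate}
\end{thm}

\subsection{Adaptive Optimality}

\begin{thm}[Optimality of the Gumbel sum]\label{thm:sum}
Let Assumption~\ref{asmp:gap} hold and $\theta_n\to\theta\in[0,\infty]$. The Gumbel sum has limiting Type I error $\alpha$ and limiting power $\Phi(\theta-z_\alpha)$. Every sequence of symmetric tests with Type I error at most $\alpha+o(1)$ has power at most $\Phi(\theta-z_\alpha)+o(1)$. If the logits are i.i.d., this bound holds for all tests of the pivots.
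\end{thm}

For $\eps_n\asymp n^{-p}$ and $\tau_n\asymp n^{-r}$, the detection boundary for these tests is therefore $p+r=1/2$, and the theorem gives the exact power on the boundary. We next compare existing rules with this benchmark.

\begin{thm}[Efficiency of existing rules]\label{thm:existing}
Let Assumption~\ref{asmp:gap} hold and $\theta_n\to\theta\in(0,\infty)$.
\begin{enumerate}
\item[\rm(a)] Fix $s\in\RB$ and let $c_n^+\to0$. If Tr-GoF is calibrated so that its Type I error tends to some $\alpha_0\in[0,1)$, then its power also tends to $\alpha_0$.
\item[\rm(b)] For a fixed non-constant $h\in L^2(0,1)$, the sum-based rule of asymptotic level $\alpha$ has limiting power $\Phi(\rho_h\theta-z_\alpha)$, where $\rho_h$ is the null correlation of $h(Y)$ and $g(Y)$. Both $h_{\rm ars}$ and $h_{\log}$ have $\rho_h>0$, with
\[
\rho_{h_{\rm ars}}^2=\frac6{\pi^2}\Big(\sum_{k\ge1}\frac{\log(k+1)}{k(k+1)}\Big)^2\approx0.96,
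\qquad
\rho_{h_{\log}}^2=\frac6{\pi^2}\approx0.61 .
\]
\item[\rm(c)] For fixed $C>0$, the sum-based rule of asymptotic level $\alpha$ with the score $\min\{(1-y)^{-1/2},C\sqrt n\}$ of \cite{lattimore} has limiting power $\alpha$.
\end{enumerate}
\end{thm}

Since $\theta_n^2$ is proportional to $n$, a score with $\rho_h>0$ needs $\rho_h^{-2}$ times as many tokens as the Gumbel sum to reach the same power. In other words, its Pitman efficiency is $\rho_h^2$. For the rules in (a) and (c), no constant multiple of the text length is enough.

\begin{rem}[Relation to the boundary $q+2p=1$]
Theorem~\ref{thm:existing} does not contradict Theorems 4.3 and 4.4 of \cite{robust}. When $q>0$, their Assumption 4.2 forces $d/\tau=q\log n+O(1)$ at every position, so there are no near ties. The two sets of results describe different ways for a model to become deterministic.
\end{rem}

\subsection{Optimal Efficiency Rate}\label{sec:rate}

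The second regime of \cite{robust} keeps the parameters fixed as $n\to\infty$. For i.i.d.\ logits and fixed $(\tau,\eps)$, the pivots are i.i.d.\ with density $f=1-\eps+\eps\,\EB f_{\bP}$. By Stein's lemma, the best Type II error exponent among level-$\alpha$ tests of the pivots is $R^\star(\tau,\eps)=-\int_0^1\log f$. Let
\[
R^{\rm sum}(\tau,\eps)=\liminf_{n\to\infty}-\frac1n\log\PB_1(T_n\le z_\alpha).
\]

\begin{thm}[Efficiency rate at low temperature]\label{thm:rate}
Under Assumption~\ref{asmp:iid}, both $R^{\rm sum}(\tau,\eps)$ and $R^\star(\tau,\eps)$ equal $(1+o(1))\,\pi^2\kappa^2\eps^2\tau^2/12$ as $\tau\to0$, uniformly in $\eps\in(0,1]$.
\end{thm}

\subsection{The Information-Theoretic Limit}

We now let the verifier use the whole text and key, and we let the watermark vary.

\begin{thm}[Exact limits over watermarks and detectors]\label{thm:info}
Let Assumption~\ref{asmp:iid} hold and $\theta_n\to\theta\in(0,\infty)$. Consider one of the following:
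\begin{enumerate}
\item[\rm(a)] the Gumbel-max watermark, with $\Gamma=\Gg$;
\item[\rm(b)] any sequence of causal unbiased watermarks, with $\Gamma=\Gu$;
\item[\rm(c)] any sequence of causal loss-matched watermarks, with $\Gamma=\Gl$.
\end{enumerate}
Every sequence of tests $\psi_n(K,w_{1:n})$ with $\EB_0\psi_n\le\alpha+o(1)$ satisfies
\[
\limsup_{n\to\infty}\EB_1\psi_n\le\Phi\big(\theta\sqrt\Gamma-z_\alpha\big),
\]
even if the watermark and the test depend on $\nu$, $\tau$ and $\eps$. The tie test attains the bound, with Gumbel-max in case {\rm(a)}, Algorithm~\ref{alg:sdp} in case {\rm(b)}, and the spectral watermark in case {\rm(c)}.
\end{thm}

Thus $\Gamma$ is the exact factor by which the text can be shortened relative to the best test of the Gumbel-max pivots.

\begin{cor}[How far Gumbel-max can be improved]\label{cor:two}
Under Assumption~\ref{asmp:iid},
\[
\frac V{V-1}\le\Gg\le\Gu\le\min\{2\Gg,\ \Gl\}.
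\]
If $\nu$ is exchangeable, all three constants equal $V/(V-1)$. For every even $V$, there is a law $\nu$ with $\Gg=1+2/V$ and $\Gu=2$.
\end{cor}

For exchangeable logits, then, no watermark in these classes and no detector can save more than a fraction $1/V$ of the text needed by Gumbel-max with the Gumbel sum. Any larger gain has to come from asymmetry between the tokens.

\section{Discussion}\label{sec:discuss}

When logit gaps are diffuse, the low-temperature detection problem can be solved with exact constants. Among symmetric tests of the pivots, a sum-based rule is optimal and Tr-GoF has Pitman efficiency zero. For i.i.d.\ logits, the gain available from the full data and from a different watermark is determined by the greedy frequencies and the tie rates.

The results are asymptotic, and we have not run experiments or checked Assumption~\ref{asmp:gap} on a deployed model. Li et al.\ \cite{robust} report that Tr-GoF outperforms sum-based rules at temperatures $0.1$ and $0.3$ on texts of $400$ tokens. Our limit does not reproduce that advantage. He et al.\ \cite{he} identify repetition in low-temperature text as a source of power for goodness-of-fit tests. Repeated contexts reuse pseudorandom numbers, an effect excluded both from our analysis of Gumbel-max and from the theory in \cite{robust}.

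Theorem~\ref{thm:info} assumes i.i.d.\ logits. For a real model, the preceding text helps predict which tokens will tie, and it would be useful to have a version in which $m$ and $c$ depend on the context. Our error terms also depend on $V$. Finally, the program \eqref{eq:Gu} has one vector for each pair with $c_{ab}>0$, so a practical version of Algorithm~\ref{alg:sdp} would need a sparse or low-rank approximation. Such an approximation, with unit vectors, would preserve unbiasedness and the level of the tie test.

\newpage
\appendix
\begin{center}{\LARGE Supplementary Material}\end{center}

\section{Proofs of the Theoretical Guarantees}

\paragraph{Notation.}
For functions on $(0,1)$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(0,1)$. Constants may depend on $V$ and on the constants in the assumptions. We write $\Rightarrow$ for convergence in distribution. For $x\ge0$, let
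\[
\bm b(x)=\Big(\frac1{1+e^{-x}},\frac1{1+e^{x}},0,\dots,0\Big).
\]

\subsection{Two General Lemmas}

The first lemma reduces averages over the model to integrals over two-token distributions.

\begin{lem}\label{lem:two}
Let $\nu_n$ have tie rate $\kappa$. Let $\Psi$ be a continuous symmetric function on the probability simplex, with values in $\RB$ or $L^2(0,1)$, such that $\|\Psi(\bP)\|\le C\sqrt{\Delta(\bP)}$. Then $\EB\int\|\Psi(\bP)\|\rd\nu_n=O(\tau)$ and
\[
\frac1\tau\int\Psi(\bP)\rd\nu_n\to\kappa\int_0^\infty\Psi(\bm b(x))\rd x\quad\text{in probability}.
\]
\end{lem}

\begin{proof}
By Definition~\ref{def:rate}(b),
\begin{equation}\label{eq:tail}
\EB\int e^{-d/(4\tau)}\rd\nu_n\le\sum_{k\ge1}e^{-(k-1)/4}\,Ck\tau=O(\tau).
\end{equation}
Since $\Delta(\bP)\le Ve^{-d/\tau}$, the first claim follows. For the same reason, the region $d>x\tau$ contributes $O(e^{-x/4})$ in expected norm to the normalized integral.

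Fix $x$ and $x'$. The region $d'\le x'\tau$ contributes $o_\PB(1)$, because $\Psi$ is bounded. On $\{d\le x\tau,\ d'>x'\tau\}$, the ordered probability vector is within $O(e^{-x'})$ of $\bm b(d/\tau)$. By uniform continuity, we may replace $\Psi(\bP)$ there by $\Psi(\bm b(d/\tau))$, with a uniform error that vanishes as $x'\to\infty$. Approximating $\Psi\circ\bm b$ uniformly by step functions on $[0,x]$ and using Definition~\ref{def:rate}(a), we get
\[
\frac1\tau\int_{\{d\le x\tau\}}\Psi(\bm b(d/\tau))\rd\nu_n\to\kappa\int_0^x\Psi(\bm b(u))\rd u
\]
in probability. Now let $x'\to\infty$ and then $x\to\infty$.
\end{proof}

Under Assumption~\ref{asmp:iid}, the lemma applies to $\nu_n=\nu$. It also applies to the restriction of $\nu$ to $E_{ab}$, which has tie rate $c_{ab}$. For the entropy and for $\Psi(\bP)=\sum_aP_a\log(P_{(1)}/P_a)$, the limiting integrals are, respectively,
\begin{equation}\label{eq:constants}
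\int_0^1\frac{\log(1/P)}{1-P}\rd P=\frac{\pi^2}6
\qquad\text{and}\qquad
\int_0^\infty\frac{x}{1+e^x}\rd x=\frac{\pi^2}{12}.
\end{equation}

The second lemma is the asymptotic Neyman--Pearson bound.

\begin{lem}\label{lem:np}
Suppose that $\Lambda_n\ge0$, $\EB_0\Lambda_n\to1$, and $\log\Lambda_n\Rightarrow\mathcal N(-\sigma^2/2,\sigma^2)$ under $\PB_0$. If tests $\psi_n$ satisfy $\EB_0\psi_n\le\alpha+o(1)$, then $\limsup\EB_0[\psi_n\Lambda_n]\le\Phi(\sigma-z_\alpha)$.
\end{lem}

\begin{proof}
For $k>0$, we have $\psi_n\Lambda_n\le k\psi_n+\Lambda_n-\min(\Lambda_n,k)$. The upper limit is therefore at most $k\alpha+\EB(e^{\sigma W-\sigma^2/2}-k)_+$, where $W$ is standard normal. Take $k=e^{\sigma z_\alpha-\sigma^2/2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:limit}}

For $\beta\ge1$, put $e_\beta(y)=\beta y^{\beta-1}-1$. Then
\begin{equation}\label{eq:inner}
\langle e_\beta,e_{\beta'}\rangle=\frac{(\beta-1)(\beta'-1)}{\beta+\beta'-1}\ge0,
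\qquad
\langle e_\beta,g\rangle=\frac{\sqrt6}\pi\log\beta .
\end{equation}
The first identity is direct integration. The second holds because $g(u^{1/\beta})=g(u)+(\sqrt6/\pi)\log\beta$. In particular, $\|e_\beta\|\le\sqrt\beta$ and $P\|e_{1/P}\|\le\sqrt{P(1-P)}$.

\begin{proof}[Proof of part (a)]
The function $\Psi(\bP)=f_{\bP}-1=\sum_aP_ae_{1/P_a}$ extends continuously to the simplex and has norm at most $V\sqrt{\Delta(\bP)}$. Lemma~\ref{lem:two} therefore applies. The substitution $z=(1-P)/P$ gives
\begin{align*}
\int_0^\infty\big(f_{\bm b(x)}(y)-1\big)\rd x
&=\int_0^1\frac{y^{1/P-1}-P}{P(1-P)}\rd P\\
&=\int_0^\infty\frac{y^z-e^{-z}}z\rd z+\int_0^\infty\Big(e^{-z}-\frac1{1+z}\Big)\frac{\mathrm dz}z .
\end{align*}
The first integral is $-\log(-\log y)$ by Frullani's formula. The second is $-\gamma$ by Dirichlet's formula.
\end{proof}

For part (b), set $\beta_t=1/P_{t,w_t}$ if $B_t=1$ and $\beta_t=1$ otherwise. Given the prompt, the past, $B_t$ and $w_t$, the variable $Y_t^{\beta_t}$ is uniform. Later logits depend on the key at position $t$ only through $w_t$. It follows that
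\begin{equation}\label{eq:cond}
Y_1^{\beta_1},\dots,Y_n^{\beta_n}\text{ are i.i.d.\ uniform and independent of }(\beta_1,\dots,\beta_n).
\end{equation}
For a symmetric test $\psi$, this gives $\EB_1[\psi\mid\beta]=\EB_0[\psi\Lambda_\beta]$, where $\beta$ is held fixed on the right and
\[
\Lambda_\beta=\frac1{n!}\sum_{\varsigma}\prod_{t=1}^n\big(1+e_{\beta_{\varsigma(t)}}(Y_t)\big).
\]
The sum runs over the permutations of $\{1,\dots,n\}$. Write $F_n=n^{-1/2}\sum_te_{\beta_t}$. We show that $F_n$ converges and that its limit determines $\Lambda_\beta$.

\begin{lem}\label{lem:F}
Under Assumption~\ref{asmp:gap}, if $\theta_n\to\theta<\infty$, then $\|F_n-\theta g\|\to0$ in probability.
\end{lem}

\begin{proof}
Given the prompt and the past, $e_{\beta_t}$ has mean $\eps(f_{\bP_t}-1)$. By part (a), the sum of these means divided by $\sqrt n$ tends to $\theta g$. It remains to control the centered sum. Fix $M>V$ and split each term according to whether $\beta_t\le M$.

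The centered terms with $\beta_t\le M$ are martingale differences in $L^2(0,1)$. Their normalized sum has mean squared norm at most
\[
\frac{\eps\sqrt M}n\,\EB\sum_{t,a}P_{t,a}\|e_{1/P_{t,a}}\|=O(\sqrt M\eps\tau)\to0 .
\]
A token with $P_{t,a}<1/M$ is not ranked first. Hence $P_{t,a}\|e_{1/P_{t,a}}\|\le\sqrt{P_{t,a}}\le M^{-1/4}e^{-d_t/(4\tau)}$. By the triangle inequality and \eqref{eq:tail}, the normalized centered sum of the terms with $\beta_t>M$ has expected norm $O(M^{-1/4}\sqrt n\,\eps\tau)=O(M^{-1/4})$. Let $M\to\infty$.
\end{proof}

\begin{lem}\label{lem:perm}
For deterministic vectors $\beta\in[1,\infty)^n$ with $\|F_n-\theta g\|\to0$,
\[
\EB_0\big|\Lambda_\beta-e^{\theta T_n-\theta^2/2}\big|\to0 .
\]
\end{lem}

\begin{proof}
Let $\Lambda^\star=\prod_t(1+\theta g(Y_t)/\sqrt n)$. We compute three second moments. First, $\EB_0(\Lambda^\star)^2=(1+\theta^2/n)^n\to e^{\theta^2}$.

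Second, since $\Lambda^\star$ is symmetric,
\[
\EB_0[\Lambda_\beta\Lambda^\star]=\prod_t\Big(1+\frac{\theta\langle e_{\beta_t},g\rangle}{\sqrt n}\Big).
\]
The inner products in \eqref{eq:inner} are nonnegative, so $\|e_{\beta_t}\|^2\le n\|F_n\|^2$ and $\max_t\beta_t=O(n)$. The increments in the product are thus nonnegative and uniformly $O(\log n/\sqrt n)$. Their sum is $\theta\langle F_n,g\rangle\to\theta^2$. The product tends to $e^{\theta^2}$.

Third, put $Q_{st}=\langle e_{\beta_s},e_{\beta_t}\rangle\ge0$ and $(n)_k=n!/(n-k)!$. Expanding the product gives
\[
\EB_0\Lambda_\beta^2=\frac1{n!}\sum_\varsigma\prod_t(1+Q_{t\varsigma(t)})
=\sum_{k=0}^n\frac1{(n)_k}\sum_{|A|=k}\ \sum_{\iota}\ \prod_{t\in A}Q_{t\iota(t)},
\]
where $A\subset\{1,\dots,n\}$ and $\iota$ runs over the injections of $A$ into $\{1,\dots,n\}$. Drop the requirement of injectivity and use $\sum_{s,t}Q_{st}=n\|F_n\|^2$. This yields
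\[
\EB_0\Lambda_\beta^2\le\sum_{k=0}^n\frac{n^k}{(n)_k}\frac{\|F_n\|^{2k}}{k!}.
\]
The ratio $n^k/(n)_k$ tends to one for each $k$. It is at most $e^k$, because $(n)_k\ge(n!)^{k/n}\ge(n/e)^k$. By dominated convergence, $\limsup\EB_0\Lambda_\beta^2\le e^{\theta^2}$.

The three estimates give $\EB_0(\Lambda_\beta-\Lambda^\star)^2\to0$. Under $\PB_0$, we have $\max_t|g(Y_t)|=o_\PB(\sqrt n)$ and $n^{-1}\sum_tg(Y_t)^2\to1$. Taylor expansion then shows that $\Lambda^\star-e^{\theta T_n-\theta^2/2}\to0$ in probability. Both terms are bounded in $L^2$ for large $n$, since $g(Y)$ has a finite moment generating function near zero. The difference therefore tends to zero in $L^1$.
\end{proof}

\begin{proof}[Proof of part (b)]
By Lemmas~\ref{lem:F} and~\ref{lem:perm}, the $L^1$ distance in Lemma~\ref{lem:perm}, viewed as a function of the random vector $\beta$, tends to zero in probability. It is bounded for large $n$, so its mean also tends to zero. This proves the claim for symmetric tests. For i.i.d.\ logits, the pivots are i.i.d.\ under both hypotheses. Averaging a test over permutations then changes neither of the two expectations in the claim.
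\end{proof}

\subsection{Proof of Theorem~\ref{thm:sum}}

The Type I error tends to $\alpha$ by the central limit theorem. Under $\PB_1$,
\[
T_n=\frac1{\sqrt n}\sum_tg\big(Y_t^{\beta_t}\big)+\frac{\sqrt6}{\pi\sqrt n}\sum_t\log\beta_t .
\]
The first term is asymptotically standard normal by \eqref{eq:cond}. Given the prompt and the past, $\log\beta_t$ has mean $\eps\,\Ent(\bP_t)$ and second moment $\eps\sum_aP_{t,a}\log^2P_{t,a}$. By Lemma~\ref{lem:two} and \eqref{eq:constants},
\[
\sum_t\log\beta_t=(1+o_\PB(1))\,\frac{\pi^2}6\kappa n\eps\tau+O_\PB(\sqrt{n\eps\tau}).
\]
The second term of $T_n$ is thus $(1+o_\PB(1))\theta_n+o_\PB(1)$, which gives the stated power. The upper bound is trivial for $\theta=\infty$. For finite $\theta$, it follows from Theorem~\ref{thm:limit}(b) and Lemma~\ref{lem:np}. \qed

\subsection{Proof of Theorem~\ref{thm:existing}}

The variables $e^{\theta T_n-\theta^2/2}$ are uniformly integrable under $\PB_0$ for large $n$. By Theorem~\ref{thm:limit}(b), it therefore suffices to find the joint null limit of each test with $T_n$.

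\emph{Part (a).} Let the rejection event be $\{nS_n^+(s)\ge k_n\}$. Fix $\eta\in(0,1/2)$ and take $n$ so large that $c_n^+<\eta$. Write $nS_n^+(s)=\max(M_\eta,M'_\eta)$, where $M_\eta$ uses the indices with $\mathrm p_{(t)}\in[\eta,1-\eta]$ and $M_\eta'$ uses the other admissible indices. By \eqref{eq:K} and Donsker's theorem,
\[
M_\eta\Rightarrow\sup_{\eta\le v\le1-\eta}\frac{\mathbb B(v)_+^2}{2v(1-v)}
\]
for a Brownian bridge $\mathbb B$. The limit is finite. It tends to infinity almost surely as $\eta\downarrow0$, by the law of the iterated logarithm. Hence $nS_n^+(s)\to\infty$ in probability, and $\alpha_0<1$ forces $k_n\to\infty$. For fixed $\eta$, the rejection event therefore differs from $\{M'_\eta\ge k_n\}$ by an event of probability $o(1)$.

Let $\widetilde Y_t$ equal $Y_t$ if $Y_t\notin[\eta,1-\eta]$, and $1/2$ otherwise. Then $M_\eta'$ is a function of $\widetilde Y_{1:n}$. Put $g_\eta(Y_t)=\EB_0[g(Y_t)\mid\widetilde Y_t]$, and note that $\|g_\eta\|\to0$ as $\eta\downarrow0$. Given $\widetilde Y_{1:n}$, the censored pivots are i.i.d.\ uniform on $[\eta,1-\eta]$. The conditional law of $n^{-1/2}\sum_t(g-g_\eta)(Y_t)$ thus converges in probability to $\mathcal N(0,1-\|g_\eta\|^2)$. The rest of $T_n$ has mean zero and variance $\|g_\eta\|^2$. Letting $\eta\downarrow0$ shows that $T_n$ is asymptotically independent of the rejection event. The power tends to $\alpha_0$.

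\emph{Part (b).} The standardized sum and $T_n$ converge jointly to standard normal variables $(W',W)$ with correlation $\rho_h$. The power tends to $\EB[\one_{W'>z_\alpha}e^{\theta W-\theta^2/2}]=\Phi(\rho_h\theta-z_\alpha)$. Both named scores have null variance one. By \eqref{eq:inner}, for real $k\ge0$,
\[
\int_0^1y^kg(y)\rd y=\frac{\sqrt6}\pi\,\frac{\log(k+1)}{k+1}.
\]
Expanding $h_{\rm ars}(y)=\sum_{k\ge1}y^k/k$ gives the first correlation. Differentiating at $k=0$ gives the second.

\emph{Part (c).} The score is $O(\sqrt n)$ and has variance of order $\log n$, so Lindeberg's condition holds. Its covariance with $g$ is bounded, because $\int_0^1(1-y)^{-1/2}|g(y)|\rd y<\infty$. The argument of part (b) applies with correlation zero. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}

Put $a=\kappa\eps\tau\pi/\sqrt6$ and write $f=1+a\varphi_\tau$. The function $\varphi_\tau$ has integral zero and does not depend on $\eps$. By Lemma~\ref{lem:two} and the calculation in Theorem~\ref{thm:limit}(a), $\varphi_\tau\to g$ in $L^2$. Also $(e^{-ag}-1)/a\to-g$ in $L^2$. Therefore
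\[
\int e^{-ag}f=\int e^{-ag}+a\int\varphi_\tau(e^{-ag}-1)=1+\frac{a^2}2-a^2+o(a^2).
\]
Chernoff's bound gives $\PB_1(T_n\le z_\alpha)\le e^{az_\alpha\sqrt n}(\int e^{-ag}f)^n$. Hence $R^{\rm sum}\ge(1-o(1))a^2/2$.

For the other direction, Jensen's inequality and Lemma~\ref{lem:two} give
\[
f(y)\ge1-\eps+\eps\,\EB\,y^{1/P_{(1)}-1}\ge y^{\eps\,\EB(1/P_{(1)}-1)}\ge y^{Ca}.
\]
On $\{y\ge e^{-1/\sqrt a}\}$, it follows that $f\ge1-o(1)$, and so $f-1-\log f\le(1+o(1))(f-1)^2/2$. On the complement, $f-1-\log f\le V+Ca\log(1/y)$, whose integral over that set is $o(a^2)$. Thus $R^\star=\int(f-1-\log f)\le(1+o(1))a^2/2$. All error terms are uniform in $\eps$. Since $R^{\rm sum}\le R^\star$, the theorem follows. \qed

\subsection{Proof of Theorem~\ref{thm:info}}

Under $\PB_0$, the tokens are i.i.d.\ with law $m^\tau=\EB\bP$. We have
\[
m^\tau_a-m_a=\sum_{b\ne a}\EB[P_{(2)}\one_{E_{ba}}]-\sum_{b\ne a}\EB[(1-P_{(1)})\one_{E_{ab}}]+O(\EB P_{(3)}).
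\]
By Lemma~\ref{lem:two}, the right side is $\tau\log2\sum_b(c_{ba}-c_{ab})+o(\tau)$. Therefore
\begin{equation}\label{eq:m}
m^\tau=m+o(\tau).
\end{equation}
The same lemma and \eqref{eq:constants} give $\bar L=(\kappa\pi^2/12+o(1))\tau^2$. Since $\theta>0$ and $\eps\le1$, the sequence $n\tau^2$ is bounded away from zero, and $n\tau\to\infty$.

\subsubsection{The Constructions}

\begin{lem}\label{lem:q}
For each watermark of Section~\ref{sec:design}, let $q(Z)$ be the law of the proposal given the key at that position, with the logits averaged out. Then, in mean square over the key,
\[
\frac{q_a(Z)-m_a}\tau\to\sum_{b\ne a}c_{ab}Z_{ab}=m_ah_a(Z).
\]
\end{lem}

\begin{proof}
Fix $Z$ and let $|Z|=\max_{a\ne b}|Z_{ab}|$. Consider the rule that, on $E_{ab}$, outputs $b$ if $d<\tau Z_{ba}$ and $a$ otherwise. Its output law $q^\circ$ satisfies
\begin{align*}
q_a^\circ-m_a&=\sum_{b\ne a}\big[\nu(E_{ba}\cap\{d<\tau Z_{ab}\})-\nu(E_{ab}\cap\{d<\tau Z_{ba}\})\big]\\
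&=\tau\sum_{b\ne a}c_{ab}\big[(Z_{ab})_+-(-Z_{ab})_+\big]+o(\tau),
\end{align*}
and $|q_a^\circ-m_a|\le C\tau|Z|$.

Algorithm~\ref{alg:sdp} departs from this rule with probability $\EB[1-P_{(1)}-P_{(2)}]=o(\tau)$, which does not depend on $Z$. The other two watermarks can depart from it only if $d'\le\tau|Z|$, or if $d=\tau Z_{ba}$ on some $E_{ab}$. By Assumption~\ref{asmp:iid}, these events have probability $o(\tau)$ and at most $C\tau|Z|$. Since $\EB|Z|^2<\infty$, dominated convergence completes the proof.
\end{proof}

For these watermarks, the pairs of token and key are i.i.d. The likelihood ratio of one pair is $1+X_t$, where
\[
X_t=\eps\,\frac{q_{w_t}(Z_t)-m^\tau_{w_t}}{m^\tau_{w_t}}.
\]
Put $\chi=\theta\sqrt6/(\kappa\pi)=\lim\sqrt n\,\eps\tau$ and $D=\sum_am_a\EB h_a(Z)^2$. By Lemma~\ref{lem:q} and \eqref{eq:m}, $\sqrt nX_t-\chi h_{w_t}(Z_t)\to0$ in $L^2(\PB_0)$. Both terms have mean zero. Hence $\max_t|X_t|\to0$ and $\sum_tX_t^2\to\chi^2D$ in probability, and
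\[
\sum_t\log(1+X_t)=\frac\chi{\sqrt n}\sum_th_{w_t}(Z_t)-\frac{\chi^2D}2+o_{\PB_0}(1)
\ \Rightarrow\ \mathcal N\Big(-\frac{\chi^2D}2,\chi^2D\Big).
\]
Under both hypotheses the token frequencies tend to $m$, so the critical value of the tie test is $(z_\alpha+o_\PB(1))\sqrt{nD}$. By Le Cam's third lemma \cite[Example 6.7]{vaart}, its power tends to $\Phi(\chi\sqrt D-z_\alpha)$. By Lemma~\ref{lem:np}, no test does better for the same watermark.

In each case $D=\kappa^2\pi^2\Gamma/6$, so that $\chi\sqrt D=\theta\sqrt\Gamma$:
\begin{itemize}
\item For Gumbel-max, $\sum_bc_{ab}(G_a-G_b)$ has variance $(\pi^2/6)[(\sum_bc_{ab})^2+\sum_bc_{ab}^2]$.
\item For Algorithm~\ref{alg:sdp}, $\sum_bc_{ab}Z_{ab}$ has variance $(\pi^2/3)\|\sum_bc_{ab}u_{ab}\|^2$.
\item For the spectral watermark, the maximizer satisfies $\sum_bc_{ab}(x_a-x_b)=\kappa\Gl m_ax_a$. Its normalization gives $\sum_am_ax_a^2=\pi^2/(6\Gl)$. Thus $D=(\kappa\Gl)^2\sum_am_ax_a^2=\kappa^2\pi^2\Gl/6$.
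\end{itemize}

It remains to check that the spectral watermark is loss-matched. Its loss is always $O(\tau)$, and it is nonzero with probability $O(\tau)$. The exceptional events in the proof of Lemma~\ref{lem:q} contribute $o(\tau^2)$ to the expected loss. For either value of $\xi$, the expected loss is therefore
\[
\frac{\tau^2}2\sum_{a\ne b}c_{ab}\big(\xi(x_b-x_a)\big)_+^2+o(\tau^2)=\frac{\kappa\pi^2}{12}\tau^2+o(\tau^2).
\]
The total loss has variance $O(n\tau^3)=o((n\tau^2)^2)$, so both conditions of Definition~\ref{def:classes}(b) hold. This proves case (a) and attainment in cases (b) and (c).

\subsubsection{The Lower Bounds}

We need a version of Lemma~\ref{lem:np} for watermarks with memory, and an inequality for flows on the tie graph.

\begin{lem}\label{lem:mart}
Suppose that $\PB_1$ has density $\prod_{t\le n}(1+X_t)$ with respect to $\PB_0$, where the $X_t\ge-1$ are $\PB_0$-martingale differences for a filtration $(\HM_t)$. Let $\sigma_t^2=\EB_0[X_t^2\mid\HM_{t-1}]$, and suppose that $|X_t|\le b_t$ with $b_t$ measurable with respect to $\HM_{t-1}$. If, under $\PB_1$,
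\[
\sum_t\sigma_t^2\le\sigma^2+o_\PB(1)\qquad\text{and}\qquad\max_tb_t=o_\PB(1),
\]
then tests with Type I error at most $\alpha+o(1)$ have power at most $\Phi(\sigma-z_\alpha)+o(1)$.
\end{lem}

\begin{proof}
Choose $\rho_n\to0$ such that $\sum_t\sigma_t^2\le\sigma^2+\rho_n$ and $\max_tb_t\le\rho_n$ with $\PB_1$-probability tending to one. Replace $X_t$ by zero from the first index at which the running sum or the running maximum exceeds its bound. This index is predictable, so the new product is again a probability density. It agrees with the old one on an event of $\PB_1$-probability tending to one. The two laws are thus within $o(1)$ in total variation.

Let $\Sigma\le\sigma^2+\rho_n$ be the total conditional variance of the stopped sequence. Append $n$ further increments $\pm\sqrt{(\sigma^2+\rho_n-\Sigma)/n}$, with independent fair signs under $\PB_0$. This does not change the power of a test that ignores the signs. The increments are now bounded by a deterministic $o(1)$, and their total conditional variance is exactly $\sigma^2+\rho_n$.

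The martingale central limit theorem \cite[Corollary 3.1]{hall} gives $\sum X_t\Rightarrow\mathcal N(0,\sigma^2)$. The difference between $\sum X_t^2$ and the total conditional variance is a martingale sum of variance $o(1)$. Therefore $\sum\log(1+X_t)\Rightarrow\mathcal N(-\sigma^2/2,\sigma^2)$, and Lemma~\ref{lem:np} applies.
\end{proof}

\begin{lem}\label{lem:flow}
For symmetric weights $c'_{ab}\ge0$, let $\lambda(c')=\max_{x\ne0}\sum_{a<b}c'_{ab}(x_a-x_b)^2/\sum_am_ax_a^2$. Let $J_{ab}=-J_{ba}$ be Euclidean vectors that vanish when $c'_{ab}=0$. Then, with $0/0=0$,
\[
\sum_a\frac1{m_a}\Big\|\sum_{b\ne a}J_{ab}\Big\|^2\le\lambda(c')\sum_{a<b}\frac{\|J_{ab}\|^2}{c'_{ab}} .
\]
\end{lem}

\begin{proof}
It suffices to treat each coordinate. Put $x_a=m_a^{-1}\sum_bJ_{ab}$. The left side is $\sum_am_ax_a^2=\sum_{a<b}J_{ab}(x_a-x_b)$. By Cauchy--Schwarz, its square is at most $(\sum_{a<b}J_{ab}^2/c'_{ab})\,\lambda(c')\sum_am_ax_a^2$.
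\end{proof}

\begin{proof}[Proof of the bounds in cases (b) and (c)]
We proceed in five steps. Unless stated otherwise, probabilities refer to $\PB_1$.

\emph{Step 1: the loss of an unbiased watermark.}
If the watermark is unbiased, the pairs $(\ell_t,v_t)$ are i.i.d.\ with the law given by ordinary sampling. Lemma~\ref{lem:two} and \eqref{eq:constants} give $\EB[L_t\one_{\ell_t\in E_{ab}}]=(c_{ab}\pi^2/12+o(1))\tau^2$ and $\EB L_t^2=O(\tau^3)$. Since $n\tau\to\infty$, Chebyshev's inequality yields
\begin{equation}\label{eq:edge}
\sum_tL_t\one_{\ell_t\in E_{ab}}=n\tau^2\Big(\frac{\pi^2}{12}c_{ab}+o_\PB(1)\Big)\qquad\text{for all }a\ne b.
\end{equation}
Also $\PB(L_t>\eta)\le Ve^{-\eta/\tau}=o(\tau^2)$. Thus an unbiased watermark is loss-matched, and it obeys a separate budget on each pair. Steps 2--4 use only that the watermark is loss-matched.

\emph{Step 2: a likelihood ratio for watermarks with memory.}
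Let $\HM_t$ be generated by the key, the private randomness and $(\ell_j,v_j,w_j)_{j\le t}$. The vector $\ell_t$ has law $\nu$ and is independent of $\HM_{t-1}$. Let $q_t$ be the conditional law of $v_t$ given $\HM_{t-1}$. By causality, it is defined for every history. The conditional law of $w_t$ is $(1-\eps)m^\tau+\eps q_t$.

Define an auxiliary null law on the same space. The key and the private randomness keep their law. At step $t$, draw $w_t$ from $m^\tau$, independently of the history. Then draw $(\ell_t,v_t)$ from its $\PB_1$-conditional law given the history and $w_t$, using any law where this is undefined. Under the auxiliary law, $(K,w_{1:n})$ has the same distribution as under $\PB_0$, so Type I errors are unchanged. The density of $\PB_1$ with respect to it is $\prod_t(1+X_t)$. The increments and their conditional null variances are
\[
X_t=\eps\,\frac{q_t(w_t)-m^\tau_{w_t}}{m^\tau_{w_t}},
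\qquad
\sigma_t^2=\eps^2\sum_a\frac{(q_t(a)-m_a^\tau)^2}{m_a^\tau}.
\]
We verify the hypotheses of Lemma~\ref{lem:mart} for this pair of laws.

\emph{Step 3: moving probability has a quadratic cost.}
Choose $\eta=\eta_n\to0$ so slowly that $\sum_t\PB(L_t>\eta)=o(n\tau^2)$. By Assumption~\ref{asmp:iid}, there are positive $\delta=\delta_n\to0$ such that, for $0\le u\le\eta$,
\[
\nu(E_{ab}\cap\{d\le u\})\le(c_{ab}+\delta)u,\qquad\nu(d'\le u)\le\delta u .
\]
The event that $v_t$ is not the greedy token is the disjoint union of the events
\begin{gather*}
A_{t,ab}=\{\ell_t\in E_{ab},\ v_t=b,\ L_t\le\eta\}\quad(a\ne b),\\
A_{t,*}=\{v_t\text{ ranks third or lower},\ L_t\le\eta\},\qquad A_{t,\infty}=\{L_t>\eta\}.
\end{gather*}
Write $j_{t,\bullet}=\PB(A_{t,\bullet}\mid\HM_{t-1})$. For $\bullet\ne\infty$, write $r_{t,\bullet}=\EB[L_t\one_{A_{t,\bullet}}\mid\HM_{t-1}]$.

On $A_{t,ab}$ we have $L_t=d_t\le\eta$. Hence $\PB(A_{t,ab},L_t\le u\mid\HM_{t-1})\le(c_{ab}+\delta)u$ for every $u\ge0$, and
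\begin{equation}\label{eq:cost}
r_{t,ab}\ge\int_0^\infty\big(j_{t,ab}-(c_{ab}+\delta)u\big)_+\rd u=\frac{j_{t,ab}^2}{2(c_{ab}+\delta)} .
\end{equation}
On $A_{t,*}$ we have $L_t\ge d_t'$, and the same argument gives $j_{t,*}^2\le2\delta r_{t,*}$.

Next we compare conditional and realized losses. Fix $\bullet\ne\infty$ and put $L'_t=L_t\one_{A_{t,\bullet}}\in[0,\eta]$. This variable is $\HM_t$-measurable. By convexity,
\[
\EB\big[e^{-L'_t/\sqrt\eta}\mid\HM_{t-1}\big]\le\exp\Big(-\frac{1-e^{-\sqrt\eta}}\eta\,r_{t,\bullet}\Big).
\]
So the exponential of $\eta^{-1}(1-e^{-\sqrt\eta})\sum_tr_{t,\bullet}-\eta^{-1/2}\sum_tL_t'$ has mean at most one. Markov's inequality gives
\begin{equation}\label{eq:comp}
\sum_tr_{t,\bullet}\le(1+o(1))\sum_tL_t\one_{A_{t,\bullet}}+O_\PB(\sqrt\eta).
\end{equation}
The last term is $o_\PB(n\tau^2)$. The total loss is $O_\PB(n\tau^2)$, so $\sum_tj_{t,*}^2=o_\PB(n\tau^2)$. By the choice of $\eta$, also $\sum_tj_{t,\infty}^2\le\sum_tj_{t,\infty}=o_\PB(n\tau^2)$.

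\emph{Step 4: the signal is a flow on the tie graph.}
Given $\HM_{t-1}$, the greedy token has law $m$. Therefore
\[
q_t(a)-m_a=\sum_{b\ne a}(j_{t,ba}-j_{t,ab})+O(j_{t,*}+j_{t,\infty}).
\]
Define $J_{ab}=(j_{t,ba}-j_{t,ab})_{t\le n}\in\RB^n$, so that $J_{ab}=-J_{ba}$. Since the $j$'s are nonnegative, \eqref{eq:cost} and \eqref{eq:comp} give
\begin{equation}\label{eq:J}
\|J_{ab}\|^2\le2(c_{ab}+\delta)\sum_t(r_{t,ab}+r_{t,ba})=O_\PB(n\tau^2).
\end{equation}
Combining this with \eqref{eq:m} and the remainder bounds of Step 3, we obtain
\begin{equation}\label{eq:var}
\sum_t\sigma_t^2=\eps^2\sum_a\frac1{m_a}\Big\|\sum_{b\ne a}J_{ab}\Big\|^2+o_\PB(n\eps^2\tau^2).
\end{equation}
The error is $o_\PB(1)$, because $n\eps^2\tau^2\to\chi^2$.

The probabilities $j_{t,ab}$ and $j_{t,*}$ are $O(\eta)$. Hence the predictable bound $b_t=\eps\max_a|q_t(a)/m_a^\tau-1|$ is at most $C\eps(\eta+\tau+j_{t,\infty})$. Since $\max_t\eps^2j_{t,\infty}^2\le\eps^2\sum_tj_{t,\infty}=o_\PB(1)$, we have $\max_tb_t=o_\PB(1)$.

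\emph{Step 5: optimizing the flow.}
In case (b), \eqref{eq:edge}, \eqref{eq:comp} and \eqref{eq:J} give
\[
\|J_{ab}\|\le\sqrt{\frac{\pi^2n\tau^2}3}\,\big(c_{ab}+o_\PB(1)\big)\qquad\text{for all }a\ne b.
\]
So there are vectors $u_{ab}=-u_{ba}$ in the unit ball of $\RB^n$ such that $J_{ab}/\sqrt{\pi^2n\tau^2/3}$ is within $o_\PB(1)$ of $c_{ab}u_{ab}$ in norm. By \eqref{eq:var} and \eqref{eq:Gu},
\[
\sum_t\sigma_t^2\le\frac{\pi^2}3n\eps^2\tau^2\cdot\frac{\kappa^2\Gu}2+o_\PB(1)=\theta^2\Gu+o_\PB(1).
\]

In case (c), apply Lemma~\ref{lem:flow} with $c'_{ab}=c_{ab}+\delta$. We have $\lambda(c')\to\lambda(c)=\kappa\Gl$. By \eqref{eq:comp}--\eqref{eq:var} and the bound on the total loss,
\[
\sum_t\sigma_t^2\le2\eps^2\lambda(c')\sum_t\sum_{a\ne b}r_{t,ab}+o_\PB(1)
\le2\eps^2\kappa\Gl\cdot\frac{\kappa\pi^2}{12}n\tau^2+o_\PB(1)=\theta^2\Gl+o_\PB(1).
\]
In both cases Lemma~\ref{lem:mart} applies with $\sigma=\theta\sqrt\Gamma$.
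\end{proof}

\subsection{Proof of Corollary~\ref{cor:two}}

Put $c_a=\sum_bc_{ab}$. By Cauchy--Schwarz, $\sum_bc_{ab}^2\ge c_a^2/(V-1)$ and $\sum_ac_a^2/m_a\ge\kappa^2$. Hence $\Gg\ge V/(V-1)$.

Let $\mathbf e_1,\dots,\mathbf e_V$ be the standard basis. The choice $u_{ab}=(\mathbf e_a-\mathbf e_b)/\sqrt2$ in \eqref{eq:Gu} has value $\Gg$, so $\Gg\le\Gu$. The triangle inequality gives $\Gu\le2\kappa^{-2}\sum_ac_a^2/m_a\le2\Gg$. Lemma~\ref{lem:flow} with $c'=c$ and $J_{ab}=c_{ab}u_{ab}$ gives $\Gu\le2\kappa^{-2}\cdot\kappa\Gl\cdot\kappa/2=\Gl$.

If $\nu$ is exchangeable, then $m_a=1/V$ and $c_{ab}=\kappa/(V(V-1))$ for $a\ne b$. Since $\sum_{a<b}(x_a-x_b)^2\le V\sum_ax_a^2$, we get $\Gl\le V/(V-1)$. All three constants therefore equal $V/(V-1)$.

Finally, let $V=2k$ and split the vocabulary into two halves. Draw $a$ uniformly from the first half and $b$ uniformly from the second. Let $\ell_a$ be uniform on $[-1,1]$, let $\ell_b=0$, and set all other logits to $-3$. Assumption~\ref{asmp:iid} holds with $m_a=1/V$ and $\kappa=1$. The tie rate is $1/(2k^2)$ for tokens in opposite halves and zero otherwise. Formula \eqref{eq:Gg} gives $\Gg=1+1/k$. Take $u_{ab}$ to be one fixed unit vector whenever $a$ is in the first half and $b$ is in the second. The triangle inequality is then tight, and $\Gu=2\sum_ac_a^2/m_a=2$. \qed

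\end{document}
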